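# A SHORT PROOF OF THE STAGE BOUND FOR THRESHOLD FACTORS OF EXPLICIT GENERAL LINEAR METHODS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ketcheson showed that an explicit $k$-step, $s$-stage general linear method of order at least one, applied to linear autonomous equations, has threshold factor at most $s$. We prove this, for all $s$ and $k$, from the sign of a single derivative. The only tool is Taylor's formula for polynomials. The same argument identifies the polynomials that attain the bound, and applies to unequal steps. It also gives a short proof of the known formula for the optimal threshold factor of explicit second-order methods with at least two steps.

## 1. Introduction

Consider the linear autonomous initial value problem

$$\mathbf u'=\mathbf L\mathbf u,\qquad \mathbf u(t_0)=\mathbf u_0, \tag{1}$$

with a real square matrix $\mathbf L$. Suppose that short forward Euler steps do not increase a given convex functional $\|\cdot\|$:

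$$\|\mathbf v+\Delta t\,\mathbf L\mathbf v\|\le\|\mathbf v\|\qquad\text{for all }\mathbf v\text{ and }0\le\Delta t\le\Delta t_{\rm FE}. \tag{2}$$

One would like the values computed by a more accurate $k$-step method to satisfy

$$\|\mathbf u_n\|\le\max\{\|\mathbf u_{n-1}\|,\dots,\|\mathbf u_{n-k}\|\}. \tag{3}$$

The theory of Spijker [11] (see also [3, Theorem 1]) guarantees (3) for $0<\Delta t\le R\,\Delta t_{\rm FE}$, where $R$ is the *threshold factor* of the method.

Ketcheson [3, Theorem 2] proved that $R\le s$ for every explicit $s$-stage method of order at least one, however many steps it uses. This bound supplies the initial interval for his bisection algorithm for optimal methods. One-step methods had been treated by Kraaijevanger [7], and one-stage methods by Lenferink [8].

Two proofs are given in [3]. One converts two order conditions to a shifted polynomial basis and estimates a combination of them. The other appeals to the theorem of Jeltsch and Nevanlinna [2] on disks contained in stability regions. For one-step methods, Ketcheson has given shorter coefficient arguments [4, 5], and a derivation of the disk theorem from the CFL theorem [6].

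Here we prove the full bound without extracting coefficient equations from the definition of order, and without stability regions. The point is to measure time from the step being computed. If $R>s$, the definition of order then writes $1+\mathcal O(z^2)$ as a nonnegative combination of functions that all have negative slope at the origin, which is impossible.

Section 2 contains the definitions, the proof, and a comparison with earlier arguments. Section 3 gives three further uses of the proof, and Section 4 concludes.

## 2. The threshold factor of explicit general linear methods

2.1. **General linear methods.** We use the setting of [3]. Applied to (1), an explicit $k$-step, $s$-stage method is a recurrence

$$\mathbf u_n=\sum_{i=1}^k\psi_i(\Delta t\,\mathbf L)\,\mathbf u_{n-i}, \tag{4}$$

where the $\psi_i$ are real polynomials of degree at most $s$. It has order at least $p$ if

$$\sum_{i=1}^k\psi_i(z)\,e^{-iz}=1+\mathcal O(z^{p+1})\qquad(z\to0). \tag{5}$$

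This is the definition [3, (11)], divided by $e^{kz}$. Throughout, $i$ is an index and $z$ is real. We write $\Pi_{s,k,p}$ for the set of such tuples $(\psi_1,\dots,\psi_k)$.

2.2. **Absolute monotonicity.**

**Definition 1.** The *radius of absolute monotonicity* $R(\psi)\in[0,\infty]$ of a polynomial $\psi$ is the supremum of all $r\ge0$ such that $\psi^{(j)}\ge0$ on $(-r,0]$ for every $j\ge0$.

**Definition 2.** The *threshold factor* of (4) is $R=\min_iR(\psi_i)$. Its supremum over $\Pi_{s,k,p}$ is the *optimal threshold factor* $R_{s,k,p}$.

2.3. **The bound.**

**Theorem 1** (Ketcheson [3, Theorem 2]). *For all positive integers $s,k,p$, we have $R_{s,k,p}\le s$.*

*Proof.* Suppose a method in $\Pi_{s,k,p}$ has $R>s$, and fix $r$ with $s<r<R$. Replacing each $\psi_i$ in (5) by its Taylor expansion about $-r$ gives

$$\sum_{i=1}^k\sum_{j=0}^s\gamma_{ij}\Big(1+\frac zr\Big)^je^{-iz}=1+\mathcal O(z^{p+1}),\qquad \gamma_{ij}=\frac{r^j}{j!}\,\psi_i^{(j)}(-r)\ge0. \tag{6}$$

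At $z=0$, the function $(1+z/r)^je^{-iz}$ has derivative $j/r-i\le s/r-1<0$. The $\gamma_{ij}$ cannot all vanish, so the left side of (6) has negative derivative at $0$. The right side has derivative zero there, a contradiction. $\square$

The derivative $j/r-i$ has a direct meaning. Term $(i,j)$ starts at time $t_n-i\Delta t$ and takes $j$ Euler steps of length $\Delta t/r$, so it arrives at time $t_n+(j/r-i)\Delta t$. If $r>s$, every term falls short of $t_n$, and so does every average of the terms.

*Remark.* For completeness, we recall the standard convexity argument [3, 10, 11] that links $R$ to (3). It plays no part in the proof above. Let $0<\Delta t\le R\,\Delta t_{\rm FE}$ and take $r=R$ in (6). The $\gamma_{ij}$ are nonnegative by continuity, and setting $z=0$ shows that they sum to one. By (2), the matrix $\mathbf E=\mathbf I+\Delta t\,\mathbf L/R$ maps the convex set $\{\mathbf v:\|\mathbf v\|\le\max_i\|\mathbf u_{n-i}\|\}$ into itself. Hence this set contains $\mathbf u_n=\sum_{i,j}\gamma_{ij}\mathbf E^j\mathbf u_{n-i}$.

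2.4. **Comparison with earlier proofs.** The closest argument is the first proof in [3]. Besides the expansion about $-R$, it has four steps:

1. It writes the conditions of orders zero and one in the monomial coefficients of the $\psi_i$ [3, (17)].
2. It converts them to conditions on the $\gamma_{ij}$ by a change-of-basis formula [3, (18)–(19)].
3. It subtracts $ks$ times one condition from the other [3, (20)].
4. It splits each resulting coefficient into three parts and estimates them [3, (21)], arriving at $k(R-s)\le(k-1)(R-s)$.

One differentiation replaces these four steps. The identity it produces, $\sum\gamma_{ij}(j/r-i)=0$, is a linear combination of the two equations in [3, (19)], so the underlying information is the same. In the form (5), however, the combination does not have to be found: the right side has derivative zero, and $k$ has disappeared from the individual terms. The second proof in [3] is brief, but it leaves the upper bound itself to [2, Theorem 3.1].

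The ingredients of our proof have precedents. Expansion about $-r$ is the basic device of the subject [7, 11]. Németh and Ketcheson [9] center the order conditions of linear multistep methods at the new time level. Contradictions obtained from a sum whose terms all have one sign appear in [4, Section 4] and, as Farkas certificates, in [9].

## 3. Further uses of the argument

Theorem 1 does not depend on this section. For a given $r>0$, write

$$\phi_{ij}(z)=\Big(1+\frac zr\Big)^je^{-iz},$$

so that

$$\phi_{ij}(0)=1,\qquad \phi_{ij}'(0)=\frac jr-i,\qquad \phi_{ij}''(0)=\Big(\frac jr-i\Big)^2-\frac j{r^2}. \tag{7}$$

3.1. **The case of equality.** It is well known that $s$ equal Euler substeps attain the bound. The proof above shows that no other recurrence (4) does. For a single polynomial, this is in [5].

**Corollary 1.** *A method in $\Pi_{s,k,1}$ has $R=s$ if and only if $\psi_1(z)=(1+z/s)^s$ and $\psi_i=0$ for $i>1$. In particular, $R_{s,k,1}=s$.*

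*Proof.* If $R=s$, then (6) holds with $r=s$, the weights being nonnegative by continuity. The slope $j/s-i$ is zero for $(i,j)=(1,s)$ and negative otherwise. Thus only $\gamma_{1s}$ can be nonzero, and setting $z=0$ gives $\gamma_{1s}=1$. Conversely, the stated method has order one by (7), and it has $R\ge s$. Theorem 1 then gives $R=s$. $\square$

3.2. **Unequal steps.** The previous values need not be equally spaced. If the $i$th value belongs to time $t_n-\tau_i\Delta t$, then $e^{-\tau_iz}$ replaces $e^{-iz}$ in (5). The polynomials may also have different degrees.

**Proposition 1.** *For $1\le i\le k$, let $\tau_i>0$ and let $\psi_i$ be a real polynomial of degree at most $s_i$, where $s_i\ge0$. If $\sum_i\psi_i(z)e^{-\tau_iz}=1+\mathcal O(z^2)$, then*

$$\min_iR(\psi_i)\le\max_i\frac{s_i}{\tau_i}.$$

*Proof.* Otherwise choose $r$ strictly between the two sides and expand about $-r$. The weights are nonnegative and not all zero. Each function $(1+z/r)^je^{-\tau_iz}$ with $j\le s_i$ has slope $j/r-\tau_i<0$ at the origin, while their weighted sum has slope zero. $\square$

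3.3. **Second-order methods.** Bresten, Gottlieb, Grant, Higgs, Ketcheson and Németh determined $R_{s,k,2}$. In the arXiv version of [1], they treat a root of a quadratic as a function of all the weights $\gamma_{ij}$, and maximize it by a sequence of redistributions of those weights. We use their combination of order conditions [1, (23)] and their extremal method, but replace the maximization by a check of signs.

**Theorem 2** ([1, Theorem 3]). *For $s\ge1$ and $k\ge2$,*

$$R_{s,k,2}=\rho:=\frac{(k-2)s+\sqrt{(k-2)^2s^2+4s(s-1)(k-1)}}{2(k-1)}.$$

*Proof.* Put $g_r(x)=(x-r)\big(x+(k-1)r\big)-x$. Then $\rho$ is the largest root, in $r$, of

$$g_r(s)=s(s-1)+(k-2)sr-(k-1)r^2.$$

By (7),

$$d_{ij}:=r^2\big(\phi_{ij}''(0)+k\phi_{ij}'(0)\big)=(j-ir)\big(j+(k-i)r\big)-j.$$

Suppose a method in $\Pi_{s,k,2}$ has $R>\rho$, and fix $r$ with $\rho<r<R$. Then (6) gives $\sum\gamma_{ij}d_{ij}=0$. The convex function $g_r$ is negative at $0$ and at $s$, hence on all of $[0,s]$. Therefore

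$$\begin{aligned}
d_{ij}&\le g_r(j)<0&&\text{if } j>ir,\\
d_{ij}&\le-j<0&&\text{if } 0<j\le ir,\\
d_{ij}&=-i(k-i)r^2\le0&&\text{if } j=0.
\end{aligned}$$

It follows that $\gamma_{ij}=0$ whenever $j>0$. Only the functions $e^{-iz}$ remain in (6), and all have negative slope at $0$. This contradiction proves $R_{s,k,2}\le\rho$.

If $\rho=0$, then $(s,k)=(1,2)$, and the two-step Adams–Bashforth method attains the bound. If $\rho>0$, take $r=\rho$. The equation $(s-\rho)(s+(k-1)\rho)=s$ shows that $\rho<s$, so $\phi_{1s}'(0)>0>\phi_{k0}'(0)$. Choose $\theta\in(0,1)$ so that $f=\theta\phi_{1s}+(1-\theta)\phi_{k0}$ has $f'(0)=0$. Since $d_{1s}=g_\rho(s)=0$ and $d_{k0}=0$, we also have $f''(0)=0$, and so $f=1+\mathcal O(z^3)$. Hence the method with

$$\psi_1(z)=\theta\Big(1+\frac z\rho\Big)^s,\qquad \psi_k(z)=1-\theta,$$

and all other $\psi_i$ zero, lies in $\Pi_{s,k,2}$ and has $R\ge\rho$. $\square$

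## 4. Conclusion

Once the definition of order is centered at the new time level, the bound $R_{s,k,p}\le s$ follows from one Taylor expansion and the inequality $j/r-i<0$. The same slopes settle the case of equality and the extension to unequal steps, and one more derivative gives the second-order optimum. These results concern explicit methods applied to linear autonomous problems. The argument relies on the bound on the degrees of the $\psi_i$, and gives no bound for implicit methods.
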